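# Lower bounds and matching schedules for the distributed Dykstra's algorithm with pairwise communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed Dykstra's algorithm leaves the order of its steps free. For every connected graph, we determine up to absolute constants how many pairwise averaging steps the best order needs, in the worst case, to bring the dual gap from $2\varepsilon$ to $\varepsilon$. For convex node functions of smoothness order $q\in[1,2]$ and constant $M$, in unrestricted dimension, the answer is $\Gamma_2+\Gamma_qM^{2/q}\varepsilon^{1-2/q}$. Here $\Gamma_q$ measures how far the graph can be spread out in Euclidean space. The lower bound holds even for schedules chosen with full knowledge of the functions. It is attained by one deterministic schedule that depends only on the graph and on $q$. When one node holds an arbitrary closed convex function, the others are smooth, and all node steps are proximal, we also determine the order of the best linear rate at every accuracy.

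## 1. Introduction

Let $G=(V,E)$ be a connected undirected graph with $N\ge2$ nodes. Node $i$ holds a point $\bar x_i\in\mathbb R^m$ and a proper closed convex function $f_i$. In this paper, at most one $f_i$ takes the value $+\infty$. The nodes seek the minimizer $x^*$ of
$$P(y):=\sum_{i\in V}\Big[\tfrac12\|y-\bar x_i\|^2+f_i(y)\Big].\tag{1.1}$$

Pang's distributed Dykstra's algorithm [Pan18a, Pan18b] performs ascent on the dual of (1.1). In an *edge step*, two neighbors average their estimates of $x^*$. In a *node step*, one node consults its own function. A *schedule* is a sequence of such steps. As in [Pan18c], progress is measured by the gap between $P(x^*)$ and the current dual value.

### 1.1. Gossip and distributed optimization

If all $f_i$ vanish, the algorithm is pairwise gossip. When edges are drawn independently from a fixed distribution, the averaging time is governed by a spectral gap [BGPS06]. The best such gap is, up to normalization, Fiedler's absolute algebraic connectivity [Fie90]. Its dual description by Euclidean embeddings is in [SBXD06, GHW08]. Sampling edges according to their effective resistances was proposed in [AG17] and analyzed in [CSA+19]. These results do not bound what a planned or adaptive order can do.

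Olshevsky and Tsitsiklis [OT10] show that averaging on a path takes order $N^2$ rounds for any fixed differentiable local update map. They note that switching among several maps is not covered. The lower bounds of [SBB+17] cover a wide class of methods, but on graphs built to have a prescribed spectral gap.

For linear systems, Oswald and Zhou [OZ15] use matrix paving to find good deterministic orders. Their bound falls short of independent sampling by a factor depending on the largest eigenvalue.

### 1.2. Convergence rates of the distributed Dykstra's algorithm

Pang [Pan18c] proves linear convergence when all $f_i$ are smooth. Given a dual optimizer and bounded dual iterates, he obtains the rate $O(1/k)$ for smooth or proximable functions, and $O(1/k^{1/3})$ when nonsmooth functions are accessed through subgradients. His Remark 3.4 suggests that effective resistances might sharpen the linear rate.

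These results allow a wide range of schedules, which leads to our question:
$$\text{On a given graph, how fast can any choice of schedule make the algorithm?}\tag{1.2}$$

### 1.3. Contributions of this paper

For $q\in[1,2]$ and $M\ge0$, let $\mathcal F_q(M)$ be the class of convex $f:\mathbb R^m\to\mathbb R$ such that
$$f(y)\le f(x)+\langle s,y-x\rangle+M\|y-x\|^q\quad\text{for all }x,y\text{ and }s\in\partial f(x).$$
The class $\mathcal F_1(M)$ contains the $M/2$-Lipschitz convex functions, and $\mathcal F_2(M)$ contains those with $2M$-Lipschitz gradient. Intermediate $q$ covers Hölder continuous gradients. Define
$$\Gamma_q:=\max\Big\{\Big(\sum_{i}\|\phi_i\|^q\Big)^{2/q}:\ \phi_i\in\mathbb R^N,\ \sum_i\phi_i=0,\ \|\phi_i-\phi_j\|\le1\text{ for }\{i,j\}\in E\Big\}.$$
The number $\Gamma_2$ is the embedding value in [SBXD06, GHW08]. The scalar analogue of $\Gamma_2/N$ is the spread constant of [ABS98]. Our answer to (1.2) is
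$$T(\varepsilon):=\Gamma_2+\Gamma_q\,M^{2/q}\varepsilon^{1-2/q}.\tag{1.3}$$

In Section 3, we construct for each $\varepsilon$ a problem with $m=N$ and all $f_i\in\mathcal F_q(M)$ on which **every** schedule needs $T(\varepsilon)/68$ edge steps to reduce the gap from $2\varepsilon$ to $\varepsilon$. Node steps are free in this bound. For schedules fixed in advance, scalar problems are already this hard, up to a constant.

In Section 4, we construct **one** deterministic schedule, depending only on $G$ and $q$, that achieves this reduction in $O(T(\varepsilon))$ steps on every problem in the class. Thus the best halving time is $\Theta((1+M)\Gamma_2)$ for $q=2$, and $\Theta(\Gamma_2+M^2\Gamma_1/\varepsilon)$ for $q=1$. Randomization and adaptivity can improve these worst-case values only by a constant factor.

The exponent for $q=1$ is to be expected. Pang's subgradient step is dual to a conditional gradient step (compare [Bac15]), and cyclic block conditional gradient has rate $O(1/k)$ [BPS15]. What is new, to our knowledge, is the exact dependence on the graph over all schedules.

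In Section 5, one node $b$ holds an arbitrary proper closed convex function, and the other functions lie in $\mathcal F_2(M)$. With proximal node steps, the optimal worst-case number of edge steps to multiply the gap by $\delta\le1/2$ is
$$\Theta\Big((1+M)\sum_i\operatorname{dist}(i,b)^2\,\log(1/\delta)\Big).$$

In Section 6, we evaluate these quantities on standard graphs. We also show that round robin and effective resistance sampling can both lose a factor of order $N$.

All our bounds concern this algorithm, and they count steps rather than parallel time. They do not apply to accelerated methods such as [HBM18].

### 1.4. Notation

Bold letters denote families $\mathbf x=(x_i)_{i\in V}$, and $\|\mathbf x\|_q:=(\sum_i\|x_i\|^q)^{1/q}$. For a single vector $y$, we write $\mathbf x-y$ for $(x_i-y)_i$. A family is *centered* if its sum is zero. For a probability vector $p$ on $E$, put
$$\mathcal E_p(\mathbf x):=\sum_{e=\{i,j\}\in E}p_e\|x_i-x_j\|^2.$$
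The letter $C$ denotes absolute constants, which we do not optimize.

## 2. Algorithm statement and preliminaries

We restate [Pan18c, Algorithms 2.3 and 2.4] for steps that involve a single edge or a single node.

A *state* consists of points $x_i\in\mathbb R^m$ and affine functions $\ell_i\le f_i$ with slopes $z_i$, such that the vectors
$$v_i:=\bar x_i-x_i-z_i$$
sum to zero. The function
$$\Lambda(\mathbf y):=\sum_i\Big[\tfrac12\|y_i-\bar x_i\|^2+\ell_i(y_i)+\langle v_i,y_i\rangle\Big]$$
is minimized at $\mathbf x$. The *dual value* is $F:=\Lambda(\mathbf x)$, and the *gap* is $h:=P(x^*)-F$. In the notation of [Pan18c], $\mathbf v$ is $\mathbf v_H$ and $F$ is $F^{n,w}$, and a proximable node has $\ell_i=\langle z_i,\cdot\rangle-f_i^*(z_i)$.

Since $\Lambda(\mathbf y)=F+\frac12\|\mathbf y-\mathbf x\|_2^2$ and $\sum_i v_i=0$, every $y\in\mathbb R^m$ satisfies
$$h\le P(y)-F=\tfrac12\|\mathbf x-y\|_2^2+\sum_i(f_i-\ell_i)(y),\tag{2.1}$$
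with equality at $y=x^*$. In particular, $\|\mathbf x-x^*\|_2^2\le2h$.

**Algorithm 2.1** (Distributed Dykstra's algorithm). Starting from any state, perform the following steps in the order given by the schedule.

- *Edge step at $\{i,j\}\in E$.* Replace $x_i$ and $x_j$ by their mean.
- *Node step at $i$.* Choose a model $\psi$. A *proximal* step uses $\psi=f_i$. A *two-cut* step uses $\psi=\max\{\ell_i,\ f_i(x_i)+\langle s,\cdot-x_i\rangle\}$ with $s\in\partial f_i(x_i)$. Set
$$x_i^+=\operatorname{prox}_\psi(x_i+z_i),\qquad z_i^+=x_i+z_i-x_i^+,\qquad \ell_i^+=\psi(x_i^+)+\langle z_i^+,\cdot-x_i^+\rangle.$$

Here $\ell_i^+$ is the usual aggregate cut, which preserves the optimal value of the node's subproblem. The formula printed in [Pan18c] has $\ell_i(x_i^+)$ in place of $\psi(x_i^+)$. The two agree when the old cut is active.

The *gain* $\Delta$ of a step is the increase in $F$. By (2.1) at $x^*$, an edge step has
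$$\Delta=\tfrac14\|x_i-x_j\|^2.\tag{2.2}$$
A node step leaves $\mathbf v$ unchanged and has
$$\Delta=\min_y\Big[(\psi-\ell_i)(y)+\tfrac12\|y-x_i\|^2\Big]\ge\tfrac12\|x_i^+-x_i\|^2,\tag{2.3}$$
because the minimum is attained at $x_i^+$ and $\psi\ge\ell_i$. So the gap never increases, and the gains after any moment sum to at most the gap at that moment.

The next lemma is a standard conditional gradient estimate.

**Lemma 2.2.** *Let $f_i\in\mathcal F_q(M)$ and $g_i:=(f_i-\ell_i)(x_i)$. Let $\Delta$ be the gain of a node step at $i$, of either kind. Then*
$$(f_i-\ell_i)(y)\le2g_i+2M\|y-x_i\|^q\quad\text{for all }y,\tag{2.4}$$
$$g_i\le2\Delta+M(8\Delta)^{q/2}.\tag{2.5}$$

*Proof.* Let $s\in\partial f_i(x_i)$ be the subgradient used in the step, or any subgradient if the step is proximal. With $w=s-z_i$,
$$0\le(f_i-\ell_i)(y)\le g_i+\langle w,y-x_i\rangle+M\|y-x_i\|^q.$$
Moving from $x_i$ in the direction $-w$ shows that
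$$r\|w\|\le g_i+Mr^q\quad\text{for all }r\ge0.\tag{2.6}$$
Using (2.6) with $r=\|y-x_i\|$ in the preceding display gives (2.4).

For $\gamma\in[0,1]$, both models satisfy $(\psi-\ell_i)(y)\ge\gamma(g_i+\langle w,y-x_i\rangle)$. Hence (2.3) gives $\Delta\ge\gamma g_i-\frac12\gamma^2\|w\|^2$. If $g_i\ge\|w\|^2$, take $\gamma=1$ to get $g_i\le2\Delta$. Otherwise take $\gamma=g_i/\|w\|^2$. Then $r:=2g_i/\|w\|$ satisfies $r^2\le8\Delta$, and (2.6) gives $g_i\le Mr^q$. ∎

We record two facts about centered families. The vertices of a centered regular simplex with unit sides have squared norm $(1-1/N)/2\ge1/4$, so
$$N^{2/q}\le4\Gamma_q.\tag{2.7}$$
If $\boldsymbol\phi$ is centered, Jensen's inequality gives $N^{1/q}\|y\|\le\|\boldsymbol\phi-y\|_q$. Therefore
$$\|\boldsymbol\phi\|_q\le2\|\boldsymbol\phi-y\|_q\quad\text{for all }y.\tag{2.8}$$

## 3. A lower bound for every schedule

Let $a_i$ be the minimizer of $\frac12\|\cdot-\bar x_i\|^2+f_i$. The *local start* is the state in which every node has solved its own problem:
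$$x_i=a_i,\qquad \ell_i=f_i(a_i)+\langle\bar x_i-a_i,\cdot-a_i\rangle,\qquad v_i=0.$$

The dual value can rise above its local value only if $\mathbf v$ moves, and the motion of $\mathbf v$ in an edge step is limited by the gain of that step. Similar tradeoffs between transport and dissipation appear as speed limits for Markov processes [SFS18].

**Lemma 3.1.** *Run Algorithm 2.1 on any problem from the local start, with initial gap $h_0$. After any finite sequence of steps whose edge steps are at $\{i_1,j_1\},\dots,\{i_K,j_K\}$,*
$$h_0-h\le\sum_{k=1}^K\|a_{i_k}-a_{j_k}\|^2.$$

*Proof.* The initial dual value is $F_0=\sum_i[\frac12\|a_i-\bar x_i\|^2+f_i(a_i)]$. Since $\ell_i\le f_i$, every later state satisfies
$$F\le\Lambda(\mathbf a)\le F_0+\sum_i\langle v_i,a_i\rangle.$$
The last sum starts at zero and is unaffected by node steps. An edge step at $\{i,j\}$ adds $(x_i-x_j)/2$ to $v_i$ and subtracts it from $v_j$. By (2.2), it changes the sum by
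$$\tfrac12\langle x_i-x_j,a_i-a_j\rangle\le\tfrac18\|x_i-x_j\|^2+\tfrac12\|a_i-a_j\|^2=\tfrac12\Delta+\tfrac12\|a_i-a_j\|^2.$$
The gains of the edge steps total at most $F-F_0$. Thus
$$F-F_0\le\tfrac12(F-F_0)+\tfrac12\sum_k\|a_{i_k}-a_{j_k}\|^2,$$
and $F-F_0=h_0-h$. ∎

**Theorem 3.2** (Lower bound). *Let $q\in[1,2]$, $M\ge0$ and $\varepsilon>0$. There is a problem (1.1) with $m=N$ and all $f_i\in\mathcal F_q(M)$ whose local start has gap $2\varepsilon$, and on which every sequence of steps leading from that start to a gap of at most $\varepsilon$ contains at least $T(\varepsilon)/68$ edge steps.*

*Proof.* The parallelogram law and the concavity of $t\mapsto t^{q/2}$ give
$$\|x+u\|^q+\|x-u\|^q\le2(\|x\|^2+\|u\|^2)^{q/2}\le2\|x\|^q+2\|u\|^q.$$
Also $\|x-u\|^q\ge\|x\|^q-\langle s,u\rangle$ for every subgradient $s$ of $\|\cdot\|^q$ at $x$. Together these show that $\|\cdot\|^q\in\mathcal F_q(2)$.

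For a nonzero centered family $\boldsymbol\phi$ and a real number $t$, take
$$\bar x_i=t\phi_i,\qquad f_i=\tfrac M2\|\cdot-t\phi_i\|^q\in\mathcal F_q(M).$$
Then $a_i=t\phi_i$. At the local start, all dual variables vanish and $F_0=0$. By (2.8), the initial gap satisfies, for $t\ge0$,
$$h_0(t)=\min P\ \ge\ \tfrac12t^2\|\boldsymbol\phi\|_2^2+\tfrac M2\big(\tfrac t2\|\boldsymbol\phi\|_q\big)^q.$$
The function $h_0$ is finite and convex, hence continuous. It vanishes at $0$ and is unbounded, so we may choose $t>0$ with $h_0(t)=2\varepsilon$. Each term on the right is then at most $2\varepsilon$, which gives
$$\frac\varepsilon{t^2}\ge\max\Big\{\tfrac14\|\boldsymbol\phi\|_2^2,\ \tfrac1{64}\|\boldsymbol\phi\|_q^2M^{2/q}\varepsilon^{1-2/q}\Big\}.\tag{3.1}$$

At least one of $\Gamma_2/4$ and $\Gamma_qM^{2/q}\varepsilon^{1-2/q}/64$ is no smaller than $T(\varepsilon)/68$. Let $r\in\{2,q\}$ be the corresponding index, and let $\boldsymbol\phi$ attain $\Gamma_r$. Then $\varepsilon/t^2\ge T(\varepsilon)/68$. Since $\|a_i-a_j\|\le t$ on every edge, Lemma 3.1 shows that reducing the gap by $\varepsilon$ requires $Kt^2\ge\varepsilon$. ∎

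The problem is chosen before the schedule, so Theorem 3.2 covers random, greedy and clairvoyant schedules, as well as time-varying subgraphs of $G$. If the schedule is chosen first, one dimension is enough.

**Corollary 3.3.** *Fix a sequence of $K<T(\varepsilon)/107$ edges. There is a problem with $m=1$ and all $f_i\in\mathcal F_q(M)$ whose local start has gap $2\varepsilon$, and whose gap exceeds $\varepsilon$ after these edge steps, however node steps are inserted.*

*Proof.* Take $r$ and $\boldsymbol\phi$ as above. For a standard Gaussian vector $\zeta$, put $\phi_i'=\langle\zeta,\phi_i\rangle$ and $S=\sum_k(\phi'_{i_k}-\phi'_{j_k})^2$. Jensen's inequality gives
$$\mathbb E\|\boldsymbol\phi'\|_r^r\ge(2\Gamma_r/\pi)^{r/2},\qquad\mathbb E\,S^{r/2}\le K^{r/2}.$$
Hence some realization has $\boldsymbol\phi'\ne0$ and $S\le\frac{\pi K}{2\Gamma_r}\|\boldsymbol\phi'\|_r^2$. Rescale it so that $\|\boldsymbol\phi'\|_r^2=\Gamma_r$, and use it in the construction above. By Lemma 3.1 and (3.1), the gap falls by at most $t^2S\le34\pi K\varepsilon/T(\varepsilon)<\varepsilon$. ∎

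**Remark 3.4** (Other steps). Lemma 3.1 uses only three properties of a node step: it preserves $\mathbf v$, it keeps $\ell_i\le f_i$, and it does not decrease $F$. So larger bundles do not help. The proof also applies to edge steps that average only some coordinates.

Pang further allows a joint maximization over a connected set of edges, with vertex set $U$, together with one node $i\in U$. Such a step has gain $\Delta\ge\frac12\|\mathbf x^+-\mathbf x\|_2^2$ [Pan18c, Theorem 2.8(i)]. It changes $\sum_j\langle v_j,a_j\rangle$ by
$$\sum_{j\in U}\langle x_j-x_j^+,a_j-a_i\rangle\le\tfrac12\Delta+\sum_{j\in U}\|a_j-a_i\|^2.$$
Theorem 3.2 therefore remains true if this step is counted as $2|U|^3$ edge steps. Steps that minimize a sum of several $f_i$ jointly are not covered.

## 4. A fixed schedule that attains the bound

The proof has two parts. We first find edge weights whose energy $\mathcal E_p$ controls the disagreement among the nodes. We then find a fixed order of steps that keeps this energy summable.

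### 4.1. Edge weights

For $q=2$, the following is the duality in [SBXD06, GHW08].

**Lemma 4.1.** *For each $q\in[1,2]$ there is a probability vector $p^{(q)}$ on $E$ such that $\|\boldsymbol\phi\|_q^2\le\Gamma_q\,\mathcal E_{p^{(q)}}(\boldsymbol\phi)$ for every centered family $\boldsymbol\phi$ in every Euclidean space.*

*Proof.* Let $\mathcal U\subset\mathbb R^E$ consist of the vectors $(\|\phi_i-\phi_j\|^2)_{\{i,j\}\in E}$, where $\boldsymbol\phi$ is centered and $\|\boldsymbol\phi\|_q\ge1$. This set is convex. Indeed, given two such families and $\theta\in[0,1]$, the family $\sqrt\theta\,\boldsymbol\phi\oplus\sqrt{1-\theta}\,\boldsymbol\phi'$ is again admissible, by the concavity of $t^{q/2}$.

Any $N$ vectors span at most $N$ dimensions. So, by the definition of $\Gamma_q$, the set $\mathcal U$ is disjoint from the open convex set $\{u:u_e<1/\Gamma_q\text{ for all }e\}$. A separating functional that is bounded above on the latter set has nonnegative coefficients. After normalizing their sum to one, it is at least $1/\Gamma_q$ on $\mathcal U$. The claim follows by homogeneity. ∎

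### 4.2. The order of the steps

If edges were drawn at random from $p$, then (2.2) would bound the expected sum of $\mathcal E_p(\mathbf x)$ over all edge steps by $4h_0$. We want such a bound for an order fixed before the functions are known.

To get it, we treat the displacement in each node step as an unknown input and keep a quadratic form in these inputs positive definite. Steering a matrix by rank-one updates follows [BSS12]. Counting the updates through a determinant follows [APS11, CMP16].

**Algorithm 4.2** (Construction of the schedule). The input is a probability vector $p$ on $E$ and, optionally, a node $b$.

Let $\nu$ be the number of node steps listed so far. Maintain matrices $Y\in\mathbb R^{V\times\nu}$ and $Z\in\mathbb R^{\nu\times\nu}$, both initially empty. For $e=\{i,j\}$, let $c_e\in\mathbb R^\nu$ be the difference of rows $i$ and $j$ of the current $Y$. There are three operations.

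- $\mathrm{Node}(i)$: List a node step at $i$. Append the $i$th unit vector to $Y$ as a new column, and replace $Z$ by $\operatorname{diag}(Z,1)$.
- $\mathrm{Edge}(e)$: List an edge step at $e=\{i,j\}$. Add $c_ec_e^T$ to $Z$, then replace rows $i$ and $j$ of $Y$ by their mean.
- $\mathrm{Check}$: While some edge has $c_e^TZ^{-1}c_e>1$, apply $\mathrm{Edge}$ to the first such edge. Then mark the current position as a *checkpoint*, and subtract $\frac12\sum_ep_ec_ec_e^T$ from $Z$.

The schedule consists of rounds $n=1,2,\dots$. A round opens with a *sweep*, which applies $\mathrm{Node}(i)$ once for each $i\in V$. It then applies $\mathrm{Check}$ $N$ times. If $b$ is given, each $\mathrm{Check}$ is followed by $\mathrm{Node}(b)$.

In a run of Algorithm 2.1 with this schedule, let $H_n$ be the gap just after the sweep of round $n$. Let $D_n$ be the total gain of the sweep of round $n+1$.

**Lemma 4.3.** *Algorithm 4.2 is well defined, and its first $J$ rounds contain at most $7JN$ steps. For every problem (1.1), every starting state and every $n\ge1$,*
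$$\sum_{\text{checkpoints in rounds }n,\,n+1,\,\dots}\mathcal E_p(\mathbf x)\le12H_n.\tag{4.1}$$

*Proof.* We first show that $Z$ stays positive definite, and track its determinant. The operation $\mathrm{Node}$ does not change $\det Z$. The operation $\mathrm{Edge}(e)$ multiplies it by $1+c_e^TZ^{-1}c_e>2$. At a checkpoint, $Z$ becomes $Z^{1/2}(I-A)Z^{1/2}$, where
$$A=\tfrac12\sum_ep_eZ^{-1/2}c_ec_e^TZ^{-1/2}\succeq0,\qquad\operatorname{tr}A\le\tfrac12.$$
Thus $I-A$ is positive definite and $\det(I-A)\ge1-\operatorname{tr}A\ge\frac12$. After $K$ edge steps and $\tau$ checkpoints, we therefore have $\det Z\ge2^{K-\tau}$.

The squared Frobenius norm of $Y$ rises by $1$ in $\mathrm{Node}$ and falls by $\frac12\|c_e\|^2$ in $\mathrm{Edge}(e)$. So the values $\|c_e\|^2$ at the edge steps sum to at most $2\nu$, and $\operatorname{tr}Z\le3\nu$. The arithmetic-geometric mean inequality gives $\det Z\le3^\nu$. Hence
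$$K\le\tau+\nu\log_23.$$
In particular, each while loop terminates. The first $J$ rounds have $\tau=JN$ and $\nu\le2JN$, so $K+\nu\le7JN$.

To prove (4.1), stop the construction at any checkpoint in a round numbered at least $n$. Given $\omega\in\mathbb R^\nu$, define a process $\mathbf u\in\mathbb R^V$ starting at zero. The $k$th node step adds $\omega_k$ to the entry of its node, and an edge step averages the entries of its endpoints. At each moment, $\mathbf u$ is the current $Y$ applied to the inputs used so far. Consequently,
$$0\le\omega^TZ\omega=\|\omega\|^2+\sum_{\text{edge steps}}(u_i-u_j)^2-\tfrac12\sum_{\text{checkpoints}}\mathcal E_p(\mathbf u),\tag{4.2}$$
where each edge term is evaluated just before its step.

Fix a coordinate of $\mathbb R^m$ and choose $\omega$ from the actual run as follows.

- Before the sweep of round $n$, all inputs are zero.
- In that sweep, the input at node $i$ is the chosen coordinate of $x_i-x^*$, evaluated after the sweep.
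- In each later node step, the input is the chosen coordinate of $x_i^+-x_i$.

Then $\mathbf u$ vanishes before the sweep and equals the chosen coordinate of $\mathbf x-x^*$ after it. Sum (4.2) over the $m$ coordinates. The sweep contributes at most $2H_n$, by (2.1). Each later step contributes at most four times its gain, by (2.2) and (2.3). These gains total at most $H_n$. Hence $\frac12\sum\mathcal E_p(\mathbf x)\le6H_n$. ∎

### 4.3. The convergence rate

**Theorem 4.4** (Matching schedule). *Let $q\in[1,2]$, and take the schedule of Algorithm 4.2 with $p=\frac12(p^{(2)}+p^{(q)})$ and no node $b$. Let $m$ and $M\ge0$ be arbitrary, and let all $f_i\in\mathcal F_q(M)$. Each node step may be of either kind. From any state with gap at most $2^k\varepsilon$, where $k\ge1$ is an integer, the gap is at most $\varepsilon$ after at most*
$$C\sum_{j=0}^{k-1}T(2^j\varepsilon)$$
*steps, counting both edge and node steps.*

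*Proof.* Let $\theta_n$ be the average of $\mathcal E_p(\mathbf x)$ over the checkpoints of round $n$, plus $D_n/N$. By Lemma 4.3,
$$\sum_{l\ge n}\theta_l\le13H_n/N.\tag{4.3}$$

Consider the state at the end of round $n$, and let $y$ be the mean of its points $x_i$. Some checkpoint of the round has $\mathcal E_p\le\theta_n$. Only edge steps follow it in that round. They preserve the mean and, by convexity, do not increase $\|\mathbf x-y\|_2$ or $\|\mathbf x-y\|_q$. Lemma 4.1 therefore gives
$$\|\mathbf x-y\|_2^2\le2\Gamma_2\theta_n,\qquad\|\mathbf x-y\|_q^2\le2\Gamma_q\theta_n.$$

Apply (2.5) to each step of the next sweep, and use concavity and (2.7):
$$\sum_ig_i\le2D_n+MN(8D_n/N)^{q/2}\le8\Gamma_2\theta_n+M(32\Gamma_q\theta_n)^{q/2}.$$
Now (2.1) and (2.4) give
$$H_{n+1}\le\tfrac12\|\mathbf x-y\|_2^2+2\sum_ig_i+2M\|\mathbf x-y\|_q^q\le17\Gamma_2\theta_n+68M(\Gamma_q\theta_n)^{q/2}.\tag{4.4}$$

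Suppose $H_n\le2\eta$, and let $J=\lceil26\cdot136^2\,T(\eta)/N\rceil$. By (4.3), some $l\in\{n,\dots,n+J-1\}$ has
$$\theta_l\le\frac{\eta}{136^2\,T(\eta)}.$$
For this $l$, each of the two terms on the right of (4.4) is at most $\eta/2$. Hence $H_{n+J}\le\eta$.

Apply this for $\eta=2^{k-1}\varepsilon,\dots,\varepsilon$ in turn. The number of steps follows from Lemma 4.3, since $N\le4\Gamma_2\le4T(\eta)$. ∎

**Remark 4.5** (Comparison with Pang's rates). For $q=1$, the schedule reaches gap $\varepsilon$ from gap $h_0\ge2\varepsilon$ in
$$O\big(\Gamma_2\log(h_0/\varepsilon)+M^2\Gamma_1/\varepsilon\big)$$
steps. By Theorem 3.2, no schedule improves the order of the second term over the class, either in $\varepsilon$ or in the graph.

For $q=2$, [Pan18c, Theorem 3.3] has the form $h^+\le c\,h$ for each outer iteration. Suppose an iteration with $K$ edge steps guarantees this for all problems in $\mathcal F_2(M)$ and all states. The problem in Theorem 3.2 has $h_0=\frac12(1+M)\Gamma_2t^2$, so Lemma 3.1 forces
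$$1-c\le\frac{2K}{(1+M)\Gamma_2}.$$
Theorem 4.4 attains $c=\frac12$ with $K=O((1+M)\Gamma_2)$.

## 5. The best linear rate when all functions but one are smooth

Theorem 3.2 bounds the time for one halving, and in general it cannot be iterated. On the hypercube with $M=0$, averaging along each coordinate direction in turn solves the problem exactly from the local start.

A constraint at a single node changes this. Fix $b\in V$, and put
$$d_i:=\operatorname{dist}(i,b),\qquad\Gamma^{(b)}:=\sum_id_i^2\ge N/2.$$
The logarithmic potential below is in the spirit of the Donsker–Varadhan formula for a principal eigenvalue [DV75].

**Theorem 5.1** (Lower bound at every accuracy). *Let $m=1$ and $\bar x_i=d_i$. Let $f_b$ be the indicator function of $\{0\}$, and let $f_i(x)=M(x-d_i)^2$ for $i\ne b$. Run Algorithm 2.1 from the local start with proximal node steps. After any finite sequence of steps containing $K$ edge steps,*
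$$h\ge h_0\exp\Big(-\frac{4K}{(1+2M)\Gamma^{(b)}}\Big).$$

*Proof.* Put $L=2M$. For $i\ne b$, let $u_i$ be the value of $x_i$ just after the latest node step at $i$, with $u_i=d_i$ initially. Then $\ell_i$ is the tangent to $f_i$ at $u_i$.

A node step at $i\ne b$ replaces both $x_i$ and $u_i$ by $(x_i+Lu_i)/(1+L)$. A node step at $b$ sets $x_b=0$. So $x_b\ge0$ throughout, and $x_i,u_i>0$ for $i\ne b$. Since $x^*=0$ and $\ell_b(0)=0$, formula (2.1) gives
$$h=\tfrac12x_b^2+\tfrac12\sum_{i\ne b}(x_i^2+Lu_i^2),\qquad h_0=\tfrac12(1+L)\Gamma^{(b)}.$$

Define
$$\Psi:=\sum_{i\ne b}d_i^2\Big(\log\frac{x_i}{d_i}+L\log\frac{u_i}{d_i}\Big).$$
Initially $\Psi=0$. Node steps do not decrease $\Psi$, because the logarithm is concave. An edge step at $\{i,b\}$ decreases it by at most $\log2$, because $d_i=1$ and $x_b\ge0$.

For any other edge $\{i,j\}$, put $\alpha=d_i^2$ and $\beta=d_j^2$. Concavity gives
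$$\alpha\log\frac{x_i}\alpha+\beta\log\frac{x_j}\beta\le(\alpha+\beta)\log\frac{x_i+x_j}{\alpha+\beta}.$$
Using also $\log t\le t-1$, the step decreases $\Psi$ by at most
$$\alpha\log\frac{2\alpha}{\alpha+\beta}+\beta\log\frac{2\beta}{\alpha+\beta}\le\frac{(\alpha-\beta)^2}{\alpha+\beta}\le2(d_i-d_j)^2\le2.$$
Therefore $\Psi\ge-2K$.

Finally, $h/h_0$ is at least the weighted arithmetic mean of the numbers $(x_i/d_i)^2$ and $(u_i/d_i)^2$, with weights proportional to $d_i^2$ and $Ld_i^2$. Their weighted geometric mean is $\exp\big(2\Psi/((1+L)\Gamma^{(b)})\big)$, and the claim follows. ∎

**Theorem 5.2** (Matching schedule). *There is a schedule, depending only on $G$ and $b$, with the following property. Let $m$ and $M\ge0$ be arbitrary, let $f_b$ be proper, closed and convex, and let $f_i\in\mathcal F_2(M)$ for $i\ne b$. Use proximal steps at $b$ and steps of either kind elsewhere. For any starting state with gap $h_0$ and any $\delta\in(0,\frac12]$, the gap is at most $\delta h_0$ after at most $C(1+M)\Gamma^{(b)}\log(1/\delta)$ steps.*

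*Proof.* Fix a shortest path from each node to $b$. Let $p_e$ be the sum of $d_i/\Gamma^{(b)}$ over the nodes $i$ whose path uses $e$. Then $\sum_ep_e=1$, and the Cauchy–Schwarz inequality along each path gives
$$\|\mathbf x-x_b\|_2^2\le\Gamma^{(b)}\mathcal E_p(\mathbf x).\tag{5.1}$$
Take the schedule of Algorithm 4.2 with this $p$ and the node $b$.

Fix a round $n$. For $t=1,\dots,N$, let $\mathbf x^t$ be the family at the $t$th checkpoint, and let $\mu_t$ be its mean. The node step that follows moves $x_b^t$ to $y_t=x_b^t+\xi_t$. Put
$$R_t:=\|\mathbf x^t-x_b^t\|_2^2=\|\mathbf x^t-\mu_t\|_2^2+N\|\mu_t-x_b^t\|^2,$$
$$\rho_n:=\frac1N\sum_tR_t,\qquad\sigma_n:=\sum_t\|\xi_t\|^2.$$
Let $\mathbf x$ be the family at the end of the round, with mean $\mu$. We first compare $\mathbf x$ with the points $y_t$.

The sum of squared deviations from the mean is at most $\rho_n$ at some checkpoint. Edge steps do not increase it, and the step at $b$ after checkpoint $t$ increases it by at most
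$$2\langle\xi_t,x_b^t-\mu_t\rangle+\|\xi_t\|^2\le R_t/N+2\|\xi_t\|^2.$$
Hence $\|\mathbf x-\mu\|_2^2\le2\rho_n+2\sigma_n$. Moreover,
$$\mu-y_t=\frac1N\sum_{t'\ge t}\xi_{t'}+(\mu_t-x_b^t)-\xi_t,$$
so $N\|\mu-y_t\|^2\le3(\sigma_n+R_t+N\|\xi_t\|^2)$. Adding the two bounds and averaging over $t$ gives
$$\frac1N\sum_t\|\mathbf x-y_t\|_2^2\le5\rho_n+8\sigma_n.\tag{5.2}$$

Just after the step that produces $y_t$, we have $\ell_b(y_t)=f_b(y_t)$. The other minorants do not change until the next sweep. Apply (2.1) at that moment with $y=y_t$, and apply (2.4) at the final points $x_i$:
$$H_{n+1}\le R_t+N\|\xi_t\|^2+2\sum_{i\ne b}g_i+2M\|\mathbf x-y_t\|_2^2.$$
By (2.5), $\sum_{i\ne b}g_i\le(2+8M)D_n$. Averaging over $t$ and using (5.2), we get
$$H_{n+1}\le16(1+M)(\rho_n+\sigma_n+D_n).$$

By (5.1) and Lemma 4.3, $\sum_{l\ge n}\rho_l\le12\Gamma^{(b)}H_n/N$. By (2.3), $\sum_{l\ge n}(\sigma_l+D_l)\le2H_n\le4\Gamma^{(b)}H_n/N$. Thus, for every $J\ge1$,
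$$J\,H_{n+J}\le\sum_{l\ge n}H_{l+1}\le256(1+M)\Gamma^{(b)}H_n/N.$$
The gap is therefore at least halved every $\lceil512(1+M)\Gamma^{(b)}/N\rceil$ rounds. Lemma 4.3 converts rounds into steps. ∎

## 6. Examples

The following table gives the orders of our graph parameters.

| Graph | $\Gamma_2$ | $\Gamma_1$ | $\min_b\Gamma^{(b)}$ |
|---|---|---|---|
| Bounded diameter | $N$ | $N^2$ | $N$ |
| Cubic grid of fixed dimension $r$ (a path if $r=1$) | $N^{1+2/r}$ | $N^{2+2/r}$ | $N^{1+2/r}$ |
| Hypercube | $N\log N$ | $N^2\log N$ | $N\log^2N$ |
| Expander of bounded degree | $N$ | $N^2$ | $N\log^2N$ |
| Clique with a pendant path of $\lfloor\sqrt N\rfloor$ nodes | $N^{3/2}$ | $N^2$ | $N^{3/2}$ |

The lower bounds on $\Gamma_q$ come from (2.7), from the natural embeddings of the grid and the hypercube, and from the centered distance to the clique. The upper bounds come from
$$\Gamma_q\le4\Big(\sum_i\operatorname{dist}(i,b)^q\Big)^{2/q},\qquad\Gamma_q\le N^{2/q-1}\Gamma_2\le N^{2/q-1}\frac{|E|}{\lambda_2},$$
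where $\lambda_2$ is the least positive Laplacian eigenvalue. The first follows from (2.8), and the second from the Hölder and Poincaré inequalities.

The four-dimensional grid and the last graph have the same order of $\Gamma_2$, while their values of $\Gamma_1$ differ by a factor $\sqrt N$. So even the optimized spectral gap does not determine the nonsmooth complexity.

**Example 6.1** (Effective resistances). Let $N$ be even, and join the centers of two stars with $N/2$ nodes each. Let $\bar x_i=\frac12$ on one star and $\bar x_i=-\frac12$ on the other, and let $f_i(x)=M(x-\bar x_i)^2$. The local start has gap $(1+2M)N/8$.

Only the joining edge contributes to the sum in Lemma 3.1. Halving the gap therefore requires at least $(1+2M)N/16$ steps at that edge. All edges of a tree have effective resistance one, so sampling by effective resistance needs $\Omega((1+M)N^2)$ edge steps in expectation. Using each edge once per round needs the same order. By Theorem 4.4, a fixed schedule needs only $O((1+M)N)$.

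## 7. Conclusion

For functions in $\mathcal F_q(M)$, the quantity (1.3) is the best worst-case halving time that a choice of schedule can give the algorithm, on every connected graph. A schedule computed in advance from the graph attains it.

Two questions remain open. When all functions are smooth and $M\ge1$, we have not shown that the factor $\log(h_0/\varepsilon)$ in Theorem 4.4 is necessary on every graph. When one node is constrained, our proof of the corresponding factor uses proximal steps, and we do not know whether two-cut steps can avoid it.
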